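# Coding Across Libraries for Distributed Caching in Devices with Known Itineraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile device carries the same cache to every place it visits. We ask whether this cache must be divided when different places request different files. We consider $L$ types of clusters, with disjoint libraries and a common popularity profile, and devices that visit one cluster of each type. Itineraries are uniformly distributed and known at placement, arrivals are Poisson with $n_c$ caching devices per cluster on average, and the device-to-device transfer time is neglected. If files are encoded separately, each type obtains in effect a fraction $1/L$ of the cache. We show that, with many clusters and large files, the best code gives every type a fraction $1-\Theta(n_c^{-1/(L-1)})$ simultaneously. This holds for any popularity profile, up to an exponentially small term in the delay, as $n_c$ grows with $L$ and the mobility parameters fixed. When the list of available devices is always current, the constant is $L-1$ for the best linear code, and nonlinear codes can lower it by at most a factor $e$. For two types and equally popular files, we determine the minimum delay exactly.

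## I. Introduction

Caching content near the users relieves the base station (BS) of a cellular network. When a user reaches an unpredictable set of caches, the standard approach is to encode each file with a maximum distance separable (MDS) code [1]. Piemontese and Graell i Amat [2] analyzed this approach for caches held by mobile devices, which enter and leave a cluster at random and serve requests by device-to-device (D2D) communication. They found large reductions of the download delay. The code dimensions were optimized for caching in mobile devices in [3], and for small cells serving mobile users in [4].

The analysis in [2] concerns one cluster in isolation. However, a device that leaves a cluster takes its cache to another one, where other files may be popular. With separately encoded files, a device that commutes between a residential and a business area must split its memory between the two.

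Coding across files is known to help when different sets of storage nodes must deliver different files. Sahraei and Gastpar [5] formulated this problem on hypergraphs, with location-dependent demand as a motivation, and gave an example in which separate coding is suboptimal. Their results for several files concern users that read two nodes. For such users, Li and Sun [6] showed that the three largest possible ratios of file size to node size are $2$, $3/2$ and $4/3$, and attained $4/3$ by interference alignment. These works do not cover users that read many nodes, or a random number of them.

In this paper, we let each device of the model in [2] visit one cluster of each of $L$ types, according to a known and uniformly distributed itinerary, and we neglect the D2D transfer time. We construct a code in which one stored symbol serves $L$ files of $k$ symbols each. If there are many clusters of each type, each cluster decodes its file from about $k+(L-1)k^{1-1/(L-1)}$ devices, whereas separate MDS codes need $Lk$. For $L=2$, the number is $k+1$.

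Our main technical result is a converse. For fixed $L$ and large $k$, this overhead is optimal among vector linear codes over any finite field, including the constant, and within a factor $e$ among all codes. We derive from it bounds on the download delay for any popularity profile. For $L=2$ and equally popular files, we obtain the exact optimum with a code that extends the one in [6] to any number of contacted nodes.

Several tools are borrowed. The use of monomials to align interference follows Cadambe and Jafar [7], and Lemma 1 adapts the converse for priority encoding transmission [8]. Lemma 4 is an inequality for random subspaces in the spirit of the Loomis–Whitney inequality [9] and of Nayak's bound [10], and its proof uses a filtration of Harder–Narasimhan type [11].

Section II describes the model. Section III defines the delay and gives two general lower bounds, and Section IV contains the codes and the main theorems. Numerical results and conclusions follow in Sections V and VI.

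*Notation.* We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$. An entropy or mutual information that involves a random set of nodes is evaluated for each realization of the set, and $\mathbb E$ averages over the realizations.

## II. System Model

There are $L\ge2$ types of clusters and $m$ clusters of each type. Throughout, $r=L-1$. Each storage node $v$ has an *itinerary* $(y_1,\dots,y_L)\in[m]^L$, meaning that it visits cluster $y_l$ of type $l$. Every itinerary is followed by the same number of nodes.

*Libraries.* Users in clusters of type $l$ request files from a library $W_l=(W_{l,1},\dots,W_{l,Z})$. The $LZ$ files are independent and uniformly distributed, with $B$ bits each. The $i$th file of a library is requested with probability $z_i$. The profile $(z_i)$ is arbitrary, and may for instance be the Zipf law used in [2].

*Data allocation.* Node $v$ stores a function $U_v$ of the files, of at most $\beta B$ bits. For a set $S$ of nodes, $U_S=(U_v)_{v\in S}$. The placement may depend on the itineraries, but it is fixed before it is known which nodes will be present together. It is *per-file* if each $U_v$ is a concatenation of functions of single files. It is *linear* if the files are vectors over a finite field and each $U_v$ is a linear function of them.

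*Arrivals and departures.* As in [2], storage nodes enter a cluster as a Poisson process of rate $n_c\mu$ and stay for independent exponential times of mean $1/\mu$. Each arrival is drawn independently and uniformly from the nodes that visit the cluster. The same node may thus be drawn twice, with a probability that vanishes as $m$ grows.

*List update.* Every $\Delta\ge0$ time units, the BS announces which storage nodes are present. A user can contact the announced nodes that have not yet left. Requests come from users without a cache, at a time $t$ after the last update that is uniform on $[0,\Delta]$ and independent of the node process. Given $t$, the number $X$ of available nodes is therefore Poisson with mean $n_ce^{-\mu t}$.

*Data delivery.* The user reads from the available nodes, and the BS sends what is missing. In [2], a D2D transfer is much faster than a transfer from the BS. We work in the limit where it takes no time, so that D2D downloads are neither blocked nor interrupted.

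## III. File Average Download Delay

A *type-$l$ sample of size $x$* is obtained by choosing a cluster of type $l$ uniformly, and then drawing $x$ of its visitors independently and uniformly. Let $S_l$ be such a sample of size $X$. We take the time needed to download a whole file from the BS as the unit. The average download delay is then

$$
D=\frac1L\sum_{l=1}^L\sum_{i=1}^Z z_i\,\frac{\mathbb E\,H(W_{l,i}\mid U_{S_l})}{B}.
$$

Indeed, the BS must send at least the conditional entropy on average. For a linear placement this amount suffices, once the user reports which nodes it has read.

Let $D^*(\beta)$ be the infimum of $D$ over $m$, $B$ and all placements, and let $D^*_{\rm lin}(\beta)$ be the infimum over linear placements. All our lower bounds hold for every $m$ and $B$. The upper bounds are approached for large $m$ and sufficiently large $B$.

Our benchmark is a cluster that has the caches to itself and uses MDS codes of optimized dimensions. If each node stores a fraction $\alpha_i$ of the $i$th file, the best delay is

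$$
D_0(\beta)=\min\Big\{\sum_{i}z_i\,\mathbb E(1-\alpha_iX)^+\;:\;\alpha_i\ge0,\ \sum_i\alpha_i\le\beta\Big\}.\tag{1}
$$

This is a convex program, so $D_0$ is convex and nonincreasing.

**Proposition 1.** *Every per-file placement has $D\ge D_0(\beta/L)$, and MDS codes approach this value.*

*Proof.* Let $\alpha_{l,i}B$ be the average number of bits that a node devotes to $W_{l,i}$. Each node of $S_l$ is uniformly distributed over all nodes. By Jensen's inequality, $\mathbb E H(W_{l,i}\mid U_{S_l})\ge B\,\mathbb E(1-\alpha_{l,i}X)^+$. Hence type $l$ has delay at least $D_0(\sum_i\alpha_{l,i})$, and convexity gives the bound. It is approached by giving each library a cache of size $\beta/L$. ∎

For general placements, the relevant quantity is the part of the contacted memory that tells the user nothing about its own library. For a type-$l$ sample $S$ of size $x$, define the *loss*

$$
\Lambda_l(x)=x-\frac{\mathbb E\,I(W_l;U_S)}{\beta B}\in[0,x],\qquad \Lambda(x)=\frac1L\sum_l\Lambda_l(x).
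$$

The next lemma shows that a loss acts as a reduction of the cache size.

**Lemma 1.** *For every placement and all integers $1\le x_0\le x_1$,*

$$
D\ge D_0\Big(\Big(1-\frac{\Lambda(x_0)}{x_1}\Big)\beta\Big)-\Pr\{X\notin[x_0,x_1]\}.
$$

*Proof.* See Appendix A. ∎

## IV. Download From Shared Storage Nodes

Consider first $L=2$, and label the clusters of each type by distinct elements of a finite field. Take a file $(a_1,\dots,a_k)$ from the first library and a file $(b_1,\dots,b_k)$ from the second. Let a node with itinerary $(y_1,y_2)$ store the single symbol

$$
\sum_{e=1}^k a_e\,y_2^{\,e}+\sum_{e=1}^k b_e\,y_1^{\,e}.\tag{2}
$$

All nodes in a cluster of type 1 share $y_1$, so the second sum is the same for all of them. The user thus sees evaluations of a polynomial in $y_2$ of degree at most $k$, whose nonconstant coefficients are the desired file. Any $k+1$ nodes with distinct $y_2$ determine it. The same holds in clusters of type 2, with the roles exchanged.

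For general $L$, let

$$
\tau(k)=r\,\lceil k^{1/r}\rceil^{\,r-1}.
$$

**Lemma 2.** *Take one file of $k$ symbols from each library, over a field with at least $m$ elements, and let $d=\lceil k^{1/r}\rceil$. There is a linear code with one symbol per node such that, for all $l$ and $x$, the expected mutual information between a type-$l$ sample of size $x$ and the file of type $l$ is at least*

$$
\min\{k,\;x-\tau(k)\}-xrd/m\quad\text{symbols}.
$$

*Proof.* For each $l$, choose $k$ monomials in the $r$ variables $(y_j)_{j\ne l}$ with every exponent in $[d]$. Let $P_l$ be the polynomial whose coefficients on these monomials are the symbols of the $l$th file. Each node stores $P_1+\dots+P_L$ evaluated at its itinerary.

Fix a cluster of type $l$, so that $y_l$ is constant. For $j\ne l$, the polynomial $P_j$ becomes a combination of $d^{r-1}$ monomials, none of which contains $y_j$. Every monomial of $P_l$ contains $y_j$. The stored symbols are therefore evaluations of a polynomial in the span $\mathcal P$ of $k+\tau(k)$ monomials, and $k$ of its coefficients are the desired file.

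Suppose that the evaluations at the sampled nodes have rank $J$ on $\mathcal P$. Then the conditional entropy of the coefficients is at most $k+\tau(k)-J$, so the user learns at least $J-\tau(k)$ symbols of information about the file.

Now draw the nodes one at a time. While the rank is not full, some nonzero polynomial in $\mathcal P$ vanishes at all the nodes drawn so far. Its degree is at most $rd$, so by the Schwartz–Zippel lemma [12] it vanishes at the next node with probability at most $rd/m$. If it does not vanish, the rank increases. Hence $\mathbb EJ\ge\min\{x,k+\tau(k)\}-xrd/m$. ∎

With $k=x$ and $m\to\infty$, this code has loss at most $(r+o(1))x^{1-1/r}$. The following lemma is the converse.

**Lemma 3.** *Every placement satisfies*

$$
\Lambda(x)\ge\big((r!)^{1/r}-o(1)\big)\,x^{1-1/r},
$$

*and every linear placement satisfies*

$$
\Lambda(x)\ge\big(r-o(1)\big)\,x^{1-1/r}.
$$

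*The terms $o(1)$ depend only on $L$ and $x$, and tend to zero as $x\to\infty$.*

*Proof.* See Appendix B. ∎

We can now bound the optimal delay from both sides.

**Theorem 1.** *Consider the model of Section II. Fix $L\ge2$, $\rho=e^{\mu\Delta}$ and $\delta\in(0,1)$, and let*

$$
\varepsilon_+=(1+\delta)\,r\rho\;n_c^{-1/r},\qquad \varepsilon_-=(1-\delta)\,(r!)^{1/r}\rho^{1/r-1}\,n_c^{-1/r}.
$$

*There are $c>0$ and $n_0$, depending only on $L$, $\rho$ and $\delta$, such that for all $n_c\ge n_0$ and all $Z$, $\beta$ and $(z_i)$,*

$$
D_0\big((1-\varepsilon_-)\beta\big)-e^{-cn_c}\;\le\;D^*(\beta)\;\le\;D^*_{\rm lin}(\beta)\;\le\;D_0\big((1-\varepsilon_+)\beta\big)+e^{-cn_c}.
$$

*For $D^*_{\rm lin}$, the lower bound holds with $(r!)^{1/r}$ replaced by $r$.*

For $\Delta=0$, the two bounds for linear codes have the same leading constant $L-1$. Since $(r!)^{1/r}>r/e$, nonlinear codes can lower this constant by at most a factor $e$.

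*Proof.* Let $x_0=\lfloor(1-\delta')n_c/\rho\rfloor$ and $x_1=\lceil(1+\delta')n_c\rceil$, with $\delta'>0$ small in terms of $\delta$. The law of $X$ is a mixture of Poisson laws with means in $[n_c/\rho,n_c]$. By the Chernoff bound, $\Pr\{X\notin[x_0,x_1]\}\le e^{-cn_c}$ for large $n_c$. Both lower bounds now follow from Lemmas 1 and 3.

For the upper bound, let $\tau=\tau(x_1)$ and $\varepsilon=\tau/x_0$. For large $n_c$ we have $\varepsilon\le\varepsilon_+<1$. Let $(\alpha_i)$ attain $D_0((1-\varepsilon)\beta)$. For each $i$ with $\alpha_i>0$, put

$$
a_i=\frac{\alpha_i}{1-\varepsilon},\qquad \kappa_i=\min\{1/a_i,\;x_1\}.
$$

Each node devotes $a_iB$ bits jointly to the files $W_{1,i},\dots,W_{L,i}$. This respects the cache size. We fill these bits with parallel copies of the code of Lemma 2, of dimensions $\lfloor\kappa_i\rfloor$ and $\lceil\kappa_i\rceil$, in proportions that make the mean dimension $\kappa_i$. A copy of dimension zero is left empty. The copies encode disjoint parts of the files, which is possible because $a_i\kappa_i\le1$.

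The term $xrd/m$ and the rounding errors vanish as $m$ and $B$ grow. Moreover, $k\mapsto\min\{k,x-\tau\}$ is affine between consecutive integers. In the limit, $x\in[x_0,x_1]$ nodes therefore supply a fraction of the requested file of at least

$$
a_i\min\{\kappa_i,\;x-\tau\}\ge\min\{1,\;a_i(1-\varepsilon)x\}=\min\{1,\alpha_ix\}.
$$

Averaging over $i$ and $X$ completes the proof. ∎

**Corollary 1.** *Let $z_i=1/Z$ and $\Delta=0$. Let $n_c\to\infty$ with $L$ and $\lambda=\beta n_c/Z>0$ fixed. Every per-file placement has $D\ge1-\lambda/L$. If $\lambda>1$, then $D^*_{\rm lin}$ decays exponentially in $n_c$. If $\lambda<1$, then*

$$
D^*_{\rm lin}=1-\lambda+(L-1+o(1))\,\lambda\,n_c^{-1/(L-1)},\qquad D^*=1-\lambda+\Theta\big(n_c^{-1/(L-1)}\big).
$$

*Proof.* By convexity, equal $\alpha_i$ are optimal in (1). Hence $D_0((1-\varepsilon)\beta)=\mathbb E(1-(1-\varepsilon)\lambda X/n_c)^+$. This is at least $(1-(1-\varepsilon)\lambda)^+$, and the difference is exponentially small if $\lambda\ne1$ and $\varepsilon\to0$. Apply Proposition 1 and Theorem 1. ∎

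Thus, in this setting, the speed-up over separate MDS codes is exponential in $n_c$ whenever $1<\lambda<L$. For two types, we can also find the optimum at every cluster size.

**Theorem 2.** *Let $L=2$, $z_i=1/Z$ and $k=Z/\beta$. For all $n_c$, $\mu$ and $\Delta$,*

$$
D^*(\beta)=D^*_{\rm lin}(\beta)=1-\frac1k\max_{0\le u\le1}\mathbb E\min\{k,\;uX,\;(X-u)^+\}.\tag{3}
$$

*If moreover $k$ is an integer and $k\le n_ce^{-\mu\Delta}$, then*

$$
D^*(\beta)=D_0(\beta)+\frac{\Pr\{1\le X\le k\}}{k+1}.\tag{4}
$$

*Proof.* We start with the lower bound on the delay. Measure entropy in units of $\beta B$, so that each library has entropy $k$. For a uniformly chosen node $v$, let $u_1=\mathbb EH(U_v\mid W_2)$ and $u_2=\mathbb EH(U_v\mid W_1)$. Let $S$ be a type-1 sample of size $x\ge1$. Then

$$
\mathbb EI(W_1;U_S)\le\mathbb EH(U_S\mid W_2)\le u_1x,\qquad \mathbb EI(W_1;U_S)\le x-\mathbb EH(U_S\mid W_1)\le x-u_2 .
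$$

Since the files are independent,

$$
\sum_i\mathbb EI(W_{1,i};U_S)\le \mathbb EI(W_1;U_S)\le\min\{k,\;u_1x,\;x-u_2\}.
$$

The symmetric bound holds for type 2. By concavity, the mean of the two bounds is at most $\min\{k,ux,x-u\}$ with $u=(u_1+u_2)/2$.

For achievability, we may assume by continuity that $k$ and $u$ are rational. Pair the files of the two libraries, and write a pair as vectors $w_1,w_2$ of $kN$ symbols, where $kN$ and $uN$ are integers. For each pair, a node with itinerary $y=(y_1,y_2)$ stores the $N$ symbols

$$
G_y\,A_{y_2}w_1+G'_y\,A'_{y_1}w_2 .
$$

The matrices $G_y,G'_y$ have size $N\times uN$, and $A_{y_2},A'_{y_1}$ have size $uN\times kN$. We first treat all their entries as distinct indeterminates.

Consider $x\ge1$ nodes with a common $y_1$ and distinct $y_2$. They give $xN$ equations in $w_1$ and the $uN$ entries of $A'_{y_1}w_2$. The coefficient matrix of $w_1$ has rank $N\min\{k,ux\}$, because each $G_y$ is injective. The other $uN$ columns consist of fresh indeterminates, so the total rank is $N\min\{x,\,u+\min\{k,ux\}\}$. As in Lemma 2, the information about $w_1$ is at least this rank minus $uN$, which equals $N\min\{k,ux,x-u\}$.

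The argument for type 2 is symmetric. Only finitely many nonzero minors are involved, so a choice of entries in a large finite field preserves all these ranks. As $m\to\infty$, the available nodes have distinct itineraries with probability tending to one. This proves (3).

To obtain (4), note that the expectation in (3) is concave in $u$. At $u=k/(k+1)$, its right derivative is $-\Pr\{1\le X\le k\}$, and its left derivative is

$$
k\Pr\{X=k\}+(k+1)\Pr\{X=k+1\}-\Pr\{1\le X\le k-1\}.
$$

The latter is nonnegative, because the probabilities of a Poisson law with mean at least $k$ are nondecreasing on $\{0,\dots,k\}$. Hence this $u$ is optimal. The missing fraction of the file is then $1-x/k+1/(k+1)$ for $1\le x\le k$, and zero for $x>k$. Since $D_0(\beta)=\mathbb E(1-X/k)^+$, (4) follows. ∎

## V. Numerical Results

The table evaluates Proposition 1 and (4) for two types and equally popular files. Here $k=Z/\beta$ is the dimension of the MDS code that a cluster would use if it had the caches to itself.

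| $n_c$ | $k$ | $\mu\Delta$ | Best per-file, $D_0(\beta/2)$ | Optimum, $D^*(\beta)$ | Unshared caches, $D_0(\beta)$ |
|---|---|---|---|---|---|
| 9 | 3 | 0 | 0.033 | 0.0078 | 0.0025 |
| 15 | 5 | 0 | 0.014 | 0.00069 | 0.00022 |
| 15 | 10 | 0 | 0.26 | 0.024 | 0.014 |
| 15 | 5 | 1 | 0.19 | 0.061 | 0.033 |

These cluster sizes are of the order considered in [2]. Coding across libraries divides the delay by a factor between 3 and 20. The values count only the time spent on the BS link, so a positive D2D transfer time would make the ratios smaller.

For more types, Lemma 2 gives the number of nodes that suffices to decode a file when $m$ is large. With $L=3$, it is 15 instead of 27 for $k=9$, and 120 instead of 300 for $k=100$. With $L=4$ and $k=27$, it is 54 instead of 108. As in [2], the user reads one symbol from each node.

## VI. Conclusions

We studied caches that travel, along known and uniformly distributed itineraries, among $L$ types of clusters with different libraries. With many clusters, large files and negligible D2D transfer time, the caches need not be divided. For fixed $L$ and mobility parameters, each cluster loses only a fraction of order $n_c^{-1/(L-1)}$ of the memory, and no code avoids this loss. For $L\ge3$, we have not determined whether nonlinear codes improve on the constant $L-1$. The exact dependence of the constant on the update interval also remains open.

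## Appendix A: Proof of Lemma 1

We use the following standard fact here and in Appendix B. Let $g(Y)$ be the entropy of $U_Y$ given some fixed files and caches, and write $g(Y\mid Y')=g(Y\cup Y')-g(Y')$. If $Y_1,\dots,Y_{t+1}$ are exchangeable random sets of nodes, then

$$
\mathbb E\,g(Y_{t+1}\mid Y_1\cup\dots\cup Y_t)\le\frac1t\,\mathbb E\,g(Y_1\cup\dots\cup Y_t),\tag{5}
$$

because the successive terms of the chain rule are nonincreasing in expectation.

Fix a type $l$, and let $S$ be a type-$l$ sample of size $x$. Let $\alpha_i$ be the maximum of $\mathbb EI(W_{l,i};U_S)/(xB)$ over $x\in[x_0,x_1]$, attained at $x=q_i$. Relabel the files so that $q_1\le\dots\le q_Z$, and put

$$
\phi_i(x)=\mathbb E\,H(U_S\mid W_{l,1},\dots,W_{l,i})/B .
$$

By (5), $\phi_i(x)/x$ is nonincreasing in $x$. By independence of the files, $\alpha_i\le(\phi_{i-1}(q_i)-\phi_i(q_i))/q_i$. Summing over $i$ and using $\phi_i(q_{i+1})/q_{i+1}\le\phi_i(q_i)/q_i$, we get

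$$
\sum_i\alpha_i\le\frac{\phi_0(x_0)}{x_0}-\frac{\phi_Z(x_1)}{x_1}.
$$

Since $\phi_0(x_0)\le\beta x_0$ and $\phi_Z(x_1)\ge\phi_Z(x_0)$,

$$
\beta-\sum_i\alpha_i\ge\frac{\beta x_0-\phi_0(x_0)+\phi_Z(x_0)}{x_1}=\frac{\beta\Lambda_l(x_0)}{x_1}.
$$

For $x\in[x_0,x_1]$, the expected missing fraction of file $i$ is at least $(1-\alpha_ix)^+$. The delay of type $l$ is thus at least $D_0((1-\Lambda_l(x_0)/x_1)\beta)-\Pr\{X\notin[x_0,x_1]\}$. Averaging over $l$ and using the convexity of $D_0$ proves the lemma.

## Appendix B: Proof of Lemma 3

We first show that the interferences caused by different libraries in a cluster add up. We then show that a library cannot be useful in its own clusters without interfering in the others.

### A. Preliminaries

Measure entropy in units of $\beta B$. Write $\xi=x^{1/r}$ and $\Lambda_l=\Lambda_l(x)$. Implied constants depend only on $L$. We may assume $\Lambda(x)\le r\xi^{r-1}$, since otherwise there is nothing to prove. Then $\Lambda_l=O(\xi^{r-1})$ for every $l$.

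For a set $Y$ of nodes, let

$$
G_j(Y)=H(U_Y\mid W_j),\qquad g_l(Y)=H\big(U_Y\mid (W_j)_{j\ne l}\big).
$$

For $j\ne l$, we have $g_l(Y\mid Y')\le G_j(Y\mid Y')$.

A type-$j$ sample $R$ of size $x$ satisfies $\mathbb EG_j(R)=\mathbb EH(U_R)-\mathbb EI(W_j;U_R)\le\Lambda_j$. Let $Y$ consist of $p$ further nodes, possibly dependent on each other. Suppose that, given the cluster of $R$, each of them is uniform among its visitors and independent of $R$. Applying (5) to each node of $Y$ gives

$$
\mathbb E\,G_j(Y\mid R)\le p\Lambda_j/x,\qquad \mathbb E\,G_j(Y)\le(1+p/x)\Lambda_j.\tag{6}
$$

The same bounds hold for $g_l$ with $l\ne j$.

Let $n=\lceil\xi^{r-1/2}\rceil$ and $s=\lceil\xi^{1/2}\rceil$. For $i\neq j$, an *$(i,j)$-sample* is obtained by choosing uniformly a cluster of type $i$ and a cluster of type $j$, and drawing $n$ nodes independently and uniformly among those that visit both.

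Let $Q_l$ be the union, over $i\ne l$, of $s$ independent type-$i$ samples of size $x$. It is drawn independently of all other samples, and

$$
\mathbb E\,g_l(Q_l)\le s\sum_{i\ne l}\Lambda_i=o(x).\tag{7}
$$

Finally, let $h_{l,j}=\mathbb E\,g_l(T\mid Q_l)$, where $T$ is a $(j,l)$-sample. We will prove

$$
\Lambda_j\ge\sum_{l\ne j}h_{l,j}-O(\xi^{r-3/2})\quad\text{for every }j,\tag{8}
$$

$$
\sum_{j\ne l}h_{l,j}\ge\big(r\gamma^{-1/r}-o(1)\big)\,\xi^{r-1}\quad\text{for every }l,\tag{9}
$$

where $\gamma=1$ for linear placements and $\gamma=r^r/r!$ in general. Summing (8) over $j$ and (9) over $l$ gives the lemma.

### B. Proof of (8)

We first claim that, for distinct $i,j,l$ and an $(i,j)$-sample $T$,

$$
\mathbb E\,g_l(T\mid Q_l)=O(\xi^{r-3/2}).\tag{10}
$$

Choose one cluster of type $j$ and $s+1$ clusters of type $i$, independently and uniformly. For $u\in[s+1]$, let $T_u$ be an $(i,j)$-sample from the $u$th cluster of type $i$ and the cluster of type $j$. Let $R_u$ be a sample of size $x$ from the $u$th cluster of type $i$, and let $R_{<u}=R_1\cup\dots\cup R_{u-1}$. Write $Y=\bigcup_uT_u$, and let $I_l$ denote mutual information between caches given $(W_{j'})_{j'\ne l}$. By the chain rule,

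$$
g_l(Y)\ge\sum_uI_l(Y;R_u\mid R_{<u})\ge\sum_uI_l(T_u;R_u\mid R_{<u})\ge\sum_u\big[g_l(T_u\mid R_{<u})-g_l(T_u\mid R_u)\big].
$$

The set $R_{<u}$ is independent of $T_u$ and is distributed as a subset of $Q_l$. Hence $\mathbb Eg_l(T_u\mid R_{<u})\ge\mathbb Eg_l(T\mid Q_l)$. Bounding $\mathbb Eg_l(Y)$ and $\mathbb Eg_l(T_u\mid R_u)$ by (6), we obtain

$$
\mathbb E\,g_l(T\mid Q_l)\le\frac{\Lambda_j}{s+1}+\frac nx(\Lambda_i+\Lambda_j),
$$

which is (10).

Now choose a cluster of type $j$ uniformly. For each $l\ne j$, let $T_l$ be a $(j,l)$-sample that uses this cluster. By (6) and the chain rule,

$$
\begin{aligned}
\Big(1+\frac{rn}x\Big)\Lambda_j&\ge\sum_{l\ne j}\mathbb E\,G_j(T_l\mid T_{<l})\ge\sum_{l\ne j}\mathbb E\,g_l(T_l\mid T_{<l}\cup Q_l)\\
&\ge\sum_{l\ne j}\Big[h_{l,j}-\sum_{i\ne j,l}\mathbb E\,g_l(T_i\mid Q_l)\Big].
\end{aligned}
$$

Together with (10), this proves (8).

### C. Proof of (9)

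By symmetry, take $l=L$, so that the other types form the set $[r]$. Choose a cluster $b$ of type $L$ uniformly, and let $\mathbb E'$ denote expectation given $b$ and $Q_L$. Put $g=g_L(\,\cdot\mid Q_L)$, and let $I_g$ be the associated mutual information.

For $j\in[r]$, let $T_j$ be a $(j,L)$-sample from $b$ and a uniformly chosen cluster $a_j$ of type $j$. These samples are independent given $b$. Let $v_j$ be one more node drawn among the visitors of both $a_j$ and $b$, and put $\eta=\sum_j\mathbb E'g(v_j\mid T_j)$. By (5) and (6),

$$
\mathbb E\,\eta\le\sum_{j}\frac{(1+n/x)\Lambda_j}{n}=O(\xi^{-1/2}).\tag{11}
$$

Let $\theta=(\gamma x)^{-1/r}$. For each value of $(b,Q_L)$, choose $K$ to maximize

$$
\sum_j\mathbb E'I_g(K;T_j)-r\theta\,g(K).
$$

For a general placement, $K$ ranges over sets of nodes. For a linear placement, we identify a set of nodes with the span of the linear forms that it stores, modulo the forms determined by $W_1,\dots,W_r$ and $U_{Q_L}$. Then $g$ is a fixed multiple of the dimension, and we let $K$ range over all subspaces of this quotient.

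Put $h=\frac1r\sum_j\mathbb E'g(T_j\mid K)$. Comparing $K$ with the empty set gives

$$
\sum_j\mathbb E'g(T_j)\ge r\big(\theta g(K)+h\big).\tag{12}
$$

Comparing $K$ with $K\cup Y$, or with $K+Y$ in the linear case, gives for every fixed $Y$

$$
\sum_j\mathbb E'I_g(Y;T_j\mid K)\le r\theta\,g(Y\mid K).\tag{13}
$$

We show below that a uniformly chosen visitor $v$ of $b$ satisfies

$$
\mathbb E\,g(v\mid K)\le\gamma\theta^{r-1}\,\mathbb Eh+o(1).\tag{14}
$$

Assume (14), and let $S$ be a fresh sample of size $x$ from $b$. Independence of the libraries gives $I(W_L;U_S)\le g_L(S)$. Using (7), (14) and $x\gamma\theta^{r-1}=1/\theta$, we get

$$
x-\Lambda_L\le\mathbb Eg_L(Q_L)+\mathbb Eg(K)+x\,\mathbb Eg(v\mid K)\le\mathbb Eg(K)+\frac{\mathbb Eh}{\theta}+o(x).
$$

Thus $\theta\,\mathbb Eg(K)+\mathbb Eh\ge(1-o(1))\theta x$. Since $\theta x=\gamma^{-1/r}\xi^{r-1}$, taking expectations in (12) gives (9).

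*Proof of (14) for linear placements.* Draw $v$ among the nodes with itinerary $(a_1,\dots,a_r,b)$, so that it is uniform among the visitors of $b$. Modulo $K$, let $V$ be the space stored by $v$, and let $V_j$ be the space stored by $T_j$. Then

$$
\dim V\le\dim(V_1\cap\dots\cap V_r)+\sum_j\big[\dim V-\dim(V\cap V_j)\big].
$$

In the units of $g$, the $j$th bracket is $g(v\mid T_j+K)$, so the sum has conditional expectation at most $\eta$. The $V_j$ are conditionally independent, and (13) is the hypothesis of Lemma 4 in Appendix C. Therefore $\mathbb E'g(v\mid K)\le\theta^{r-1}h+\eta$, and (11) gives (14).

*Proof of (14) for general placements.* We replace intersections by grids of nodes. Let $\omega=\xi^{1/(4r)}$ and $t=\lceil\omega\xi\rceil$. For a nonempty $A\subseteq[r]$, draw one cluster of type $j$ for each $j\in A$, and $t$ clusters of type $j$ for each $j\in[r]\setminus A$, all independently and uniformly. Together with $b$, they form $t^{r-|A|}$ itineraries. Let $Y_A$ contain one independently drawn node for each of them.

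Let $f_i$ be the mean of $\mathbb E'g(Y_A\mid K)$ over the sets $A$ of size $i$. Then $f_r=\mathbb E'g(v\mid K)$. Drawing $T_j$ from the type-$j$ cluster of $Y_{\{j\}}$ shows that

$$
f_1\le h+t^{r-1}\eta .
$$

Next let $|A|=i<r$ and $j\in[r]\setminus A$. The grid $Y_A$ consists of $t$ slices, one for each of its clusters of type $j$. Add a further slice $Y'$ with a fresh cluster of type $j$, and draw $T_j$ from that cluster. Then $Y'$ is distributed as $Y_{A\cup\{j\}}$, and $T_j$ is independent of $Y_A$ given $b$. By the chain rule,

$$
\begin{aligned}
g(Y'\mid K)&\le I_g(Y_A\cup Y';T_j\mid K)+g(Y'\mid T_j)\\
&\le I_g(Y_A;T_j\mid K)+g(Y'\mid Y_A\cup K)+g(Y'\mid T_j).
\end{aligned}
$$

The slices are exchangeable, so by (5) the second term has conditional expectation at most $\mathbb E'g(Y_A\mid K)/t$. The third has conditional expectation at most $t^{r-i-1}\eta$. We average over the $r-i$ choices of $j$, bound the first term by (13) for each realization of $Y_A$, and average over $A$. This gives

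$$
f_{i+1}\le\Big(\frac{r\theta}{r-i}+\frac1t\Big)f_i+t^{r-i-1}\eta .
$$

The coefficient of $f_i$ equals $(1+O(1/\omega))\,r\theta/(r-i)$, which is $O(1/\xi)$. Since $\prod_{i=1}^{r-1}r/(r-i)=\gamma$, iteration yields

$$
f_r\le\big(1+O(1/\omega)\big)\gamma\theta^{r-1}h+O(\omega^{r-1}\eta).
$$

By (6), $\theta^{r-1}\mathbb Eh=O(1)$. By (11), $\omega^{r-1}\mathbb E\eta=o(1)$. This proves (14).

## Appendix C: An Inequality for Random Subspaces

**Lemma 4.** *Let $V_1,\dots,V_r$ be independent random subspaces of a finite vector space $\mathcal V$, and let $\theta\ge0$. Suppose that*

$$
\sum_{j=1}^r\mathbb E\dim(A\cap V_j)\le r\theta\dim A
$$

*for every subspace $A$. Then*

$$
\mathbb E\dim(V_1\cap\dots\cap V_r)\le\frac{\theta^{r-1}}r\sum_{j=1}^r\mathbb E\dim V_j .
$$

*Proof.* Observe first that the statement, applied to the subspaces $A\cap V_j$, implies

$$
\mathbb E\dim(A\cap V_1\cap\dots\cap V_r)\le\theta^r\dim A\quad\text{for every }A.\tag{15}
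$$

We use induction on $r$. The case $r=1$ is trivial, so let $r\ge2$.

We build a chain $0=F_0\subset F_1\subset\dots\subset F_p=\mathcal V$. Given $F_{i-1}$, let $\pi_i$ be the quotient map onto $\mathcal V/F_{i-1}$. Choose a nonzero subspace $A_i=F_i/F_{i-1}$ of this quotient that maximizes

$$
\frac{\sum_{j<r}\mathbb E\dim(A_i\cap\pi_iV_j)}{(r-1)\dim A_i},
$$

and call the maximum $s_i$. For every subspace $V$,

$$
\dim(F_i\cap V)-\dim(F_{i-1}\cap V)=\dim(A_i\cap\pi_iV).\tag{16}
$$

By (16), the ratio attained by $F_{i+1}/F_{i-1}$ is a weighted mean of $s_i$ and $s_{i+1}$. Maximality therefore gives $s_1\ge\dots\ge s_p\ge0$.

Let $w_i=\dim A_i$ and $u_i=\mathbb E\dim(A_i\cap\pi_iV_r)$. By (16),

$$
\dim(V_1\cap\dots\cap V_r)\le\sum_i\dim\big((A_i\cap\pi_iV_r)\cap\pi_iV_1\cap\dots\cap\pi_iV_{r-1}\big).
$$

The subspaces $\pi_iV_1,\dots,\pi_iV_{r-1}$ satisfy the hypothesis of the lemma with parameter $s_i$. Conditioning on $V_r$ and applying (15) for $r-1$ subspaces, we get

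$$
\mathbb E\dim(V_1\cap\dots\cap V_r)\le\sum_is_i^{r-1}u_i.\tag{17}
$$

Put $e_i=(r-1)s_iw_i+u_i$. By (16), $\sum_ie_i=\sum_j\mathbb E\dim V_j$. The hypothesis, applied to each $F_i$, says that all partial sums of $e_i-r\theta w_i$ are nonpositive. The weights $\nu_i=(s_i^{r-1}-\theta^{r-1}/r)^+$ are nonnegative and nonincreasing, so summation by parts gives

$$
\sum_i\nu_i(e_i-r\theta w_i)\le0.\tag{18}
$$

Finally, for each $i$,

$$
s_i^{r-1}u_i\le\frac{\theta^{r-1}}r\,e_i+\nu_i(e_i-r\theta w_i).\tag{19}
$$

If $\nu_i=0$, this follows from $u_i\le e_i$. Otherwise, the right side minus the left side equals $w_i\big((r-1)s_i^r+\theta^r-r\theta s_i^{r-1}\big)$, which is nonnegative by the arithmetic–geometric mean inequality. Summing (19) over $i$ and using (17) and (18) completes the induction. ∎
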